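\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumerate,geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\setF}{\mathcal{F}}
\newcommand{\setI}{\mathcal{I}}
\newcommand{\event}{\mathsf{E}_n}
\newcommand{\diff}{\mathrm{d}}

\title{A Short Proof of the Convergence Rate of Local Radial Regression
via the In-Sample Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In binary classification, local radial regression~(LRR) estimates the label
probability at a query by the intercept of a polynomial fitted in the distance
to the query. Cao, Okuno, Nakagawa and Shimodaira proved that, with radius $h$
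and $\beta$-H\"older smoothness, its point-wise $L^2$ risk is
$O(\max\{h^{2\beta},1/(nh^d)\})$. Their proof solves for the intercept and rests
on six supporting propositions. This paper gives a self-contained proof of the
same theorem in about a page. On the event where LRR is computed, the value at
zero of every candidate polynomial is controlled by its mean square over the
sample. It therefore suffices to bound the in-sample error, which is the length
of an orthogonal projection. No formula for the estimator and no concentration
inequality is needed, and the argument also covers a constrained logistic
variant of LRR.
\end{abstract}

\textbf{Keywords:} Nonparametric classification, Local radial regression,
Christoffel function

\section{Introduction}
\label{sec:intro}

A common way to classify a query $X_*\in\mathbb{R}^d$ is to estimate its label
probability $\eta(X_*)=\Prob(Y=1\mid X=X_*)$ and compare the estimate with
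$1/2$. Averaging nearby labels gives a consistent estimate, but its bias does
not improve when $\eta$ has more than two derivatives. Local polynomial
regression~\citep{fan1996,tsybakov2009} reduces the bias by fitting a polynomial
in $d$ variables, and multiscale $k$-NN~\citep{okuno2020} does so by
extrapolating several nearest neighbor averages to radius zero.

\citet{cao2021} introduced \emph{local radial regression~(LRR)}, which regresses
the labels on their distances to the query. Their main theorem shows that this
univariate fit attains the optimal rate $n^{-2\beta/(d+2\beta)}$. Their proof,
the only one we know of, has three parts (Table~\ref{tab:proofs}). Besides six
supporting propositions, it uses two calculations from \citet{okuno2020}, a
differentiation theorem for measures and a Chernoff bound.

\begin{table}[!ht]
\centering
\caption{The three parts of the existing proof and their replacements.}
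\label{tab:proofs}
\begin{tabularx}{\textwidth}{lXX}
\toprule
 & \citet{cao2021} & \textbf{This paper}\\
\midrule
Radial expansion
 & Explicit ball integrals, shell estimates and a limit (Propositions 1, 2)
 & Symmetry of the sphere\\
\addlinespace
Regression
 & Closed-form weights and an auxiliary noiseless estimator
 & Length of one projection\\
\addlinespace
Local sample size
 & Tail bounds and a conditional negative moment (Propositions 3--6)
 & One elementary integral\\
\bottomrule
\end{tabularx}
\end{table}

This paper makes two contributions.
\begin{itemize}
\item (\textbf{Theory}) We prove Theorem~1 of \citet{cao2021}, for every $d$ and
$\beta$ and with no added condition, without any of the auxiliary results just
listed. The proof also gives a finite-sample bound.
\item (\textbf{Application}) Since the proof never solves the regression, it
applies to an estimator with no closed form. We obtain the same rate for local
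radial logistic regression with bounded logits.
\end{itemize}

\paragraph{Organization of this paper:}
Section~\ref{sec:background} defines the estimator. Section~\ref{sec:main}
explains the idea, credits earlier work and states the theorem.
Section~\ref{sec:application} treats the logistic variant, and
Section~\ref{sec:conclusion} concludes. The entire proof of the theorem is in
Appendix~\ref{proof:main}.

\section{Background}
\label{sec:background}

We fix the model in Section~\ref{subsec:setting} and the symbols in
Section~\ref{subsec:notation}, and recall LRR in Section~\ref{subsec:LRR}.

\subsection{Problem Setting}
\label{subsec:setting}

We observe independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of a pair
$(X,Y)\in\mathbb{R}^d\times\{0,1\}$. The covariate $X$ has density $\mu$, and
$\eta(x)=\Prob(Y=1\mid X=x)\in[0,1]$. The target is $\eta(X_*)$ at a fixed query
$X_*$. We also fix a smoothness $\beta>0$, a constant $R\in(0,1)$ and positive
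radii $h=h_n\searrow0$.

\subsection{Notation}
\label{subsec:notation}

Let $\omega\ge0$ be the integer with
\[
    2\omega<\beta\le2\omega+2,
\]
and let $\setF$ be the linear span of $1,r^2,\ldots,r^{2\omega}$. In
\citet{cao2021}, $h$ and $\omega$ are written $\tilde r_n$ and
$\lfloor\beta/2\rfloor$. All norms are Euclidean, and $v_d$ is the volume of the
unit ball in $\mathbb{R}^d$. Put
\[
    r_i:=\|X_i-X_*\|,\qquad \setI:=\{i: r_i\le h\},\qquad N:=|\setI|.
\]
Nothing below depends on the order of the observations, so we do not sort them.
Bold letters denote vectors indexed by $\setI$: we write
$\bs y:=(Y_i)_{i\in\setI}$, and $\bs g:=(g(r_i))_{i\in\setI}$ for a function $g$.
Let $P$ and $P_0$ be the orthogonal projections onto
\[
    V:=\{\bs g: g\in\setF\}
    \quad\text{and}\quad
    V_0:=\{\bs g: g\in\setF,\ g(0)=0\},
\]
respectively, and let $\zeta:=\langle\bs1,P_0\bs1\rangle$. As $V_0$ is the column
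space of the matrix $(r_i^{2c})_{i\in\setI,\,1\le c\le\omega}$, this is the
quantity $\zeta_n$ of \citet{cao2021}.

\subsection{Local Radial Regression}
\label{subsec:LRR}

Given a threshold $\varphi\in(0,1)$, consider the event
\[
    \event:\quad N\ge\omega+1\ \text{ and }\ \zeta\le\varphi N.
\]
The estimator analyzed by \citet{cao2021} is
\begin{equation}
    \hat\eta_n(X_*):=
    \begin{cases}\hat f(0)&\text{on }\event,\\ 0&\text{otherwise,}\end{cases}
    \qquad
    \hat f:=\mathop{\arg\min}_{g\in\setF}\sum_{i\in\setI}\{Y_i-g(r_i)\}^2 .
    \label{eq:LRR}
\end{equation}
We have dropped their common weight $1/N$, which does not affect the minimizer.
The minimizer is almost surely unique on $\event$, because the $r_i$ are almost
surely distinct.

\section{Analysis via the In-Sample Error}
\label{sec:main}

Section~\ref{subsec:idea} describes the argument, Section~\ref{subsec:relation}
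compares it with earlier ones, and Section~\ref{subsec:rate} states the result.

\subsection{From the Intercept to the In-Sample Error}
\label{subsec:idea}

In the existing proof, the inequality $\zeta\le\varphi N$ bounds the weights that
express $\hat f(0)$ as a combination of labels. We read it instead as a property
of the whole class $\setF$:
\[
    g(0)^2\le\frac1{1-\varphi}\cdot\frac1N\sum_{i\in\setI}g(r_i)^2
    \qquad\text{for all }g\in\setF.
\]
Take $g=\hat f-f$, where $f\in\setF$ approximates the label probability given the
distance and $f(0)=\eta(X_*)$. The left side is the error to be bounded, and the
right side is a multiple of the in-sample error of a linear model with $\omega+1$
parameters. The latter is of order $h^{2\beta}+(\omega+1)/N$, however the
distances are placed. Writing the second term as $(\omega+1)/(N+1)$ makes the
bound valid for $N\le\omega$ as well, and its expectation can be computed
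directly. Hence $N$ need not be shown to concentrate.

\subsection{Relation to Existing Proofs}
\label{subsec:relation}

We keep two ideas from \citet{cao2021}: conditioning on the distances alone, and
expanding the radial label probability in even powers by dividing two expansions.
The second goes back to Theorem~1 of \citet{okuno2020}. The inequality displayed
above is dual to the identity in \citet{cao2021} stating that the squared weights
sum to $1/(N-\zeta)$. Working with the dual form costs a factor $\omega+1$ in the
variance term, which the constant in the theorem absorbs.

The individual tools are classical, and our contribution is to combine them for
LRR. The number $1-\zeta/N$ is the Christoffel function at zero of the empirical
distribution of $(r_i^2)_{i\in\setI}$, and the displayed inequality comes from its
extremal property~\citep{nevai1986}. \citet{bertin2026} use the population version
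for point-wise density estimation. The in-sample bound and the bound on
$\E\{1/(N+1)\}$ are as in \citet[Theorem~11.1 and Lemma~4.1]{gyorfi2002}, and the
integral that gives the latter is the method of \citet{chao1972}. All three facts
are proved below where they are used.

Related arguments appear for other estimators. \citet{gaiffas2004} gives
bias--variance bounds for local polynomials under random design,
\citet{cattaneo2025} study distance-based local polynomials in boundary
discontinuity designs, and \citet{banerjee2026} pass from local training error to
point-wise error for neural networks by assuming smoothness of the fitted class.

\subsection{Convergence Rate Analysis}
\label{subsec:rate}

The conditions are those of \citet{cao2021}.
\begin{enumerate}[{(C-}1{)}]
\item There is $l>0$ with $\mu(X_*+z)\ge l$ whenever $\|z\|\le R$.
\item For each $\psi\in\{\mu,\eta\mu\}$ there are a polynomial $T_\psi$ of degree
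less than $\beta$ and a constant $L_\psi$ with
$|\psi(X_*+z)-T_\psi(z)|\le L_\psi\|z\|^\beta$ whenever $\|z\|\le R$.
\item The threshold $\varphi\in(0,1)$ satisfies
$\Prob(\zeta\ge\varphi N)\le C_0\exp(-c_0n^\tau)$ for some $c_0,C_0,\tau>0$.
\end{enumerate}
They also assume $n^{1-\nu}h^d\to\infty$ for some $\nu>0$, which our proof does
not use.

\begin{theorem}[{\citealp[Theorem~1]{cao2021}}]
\label{theo:main}
Under (C-1)--(C-3), there is a constant $C>0$ such that, for all $n$, the
estimator \eqref{eq:LRR} obeys
\begin{equation}
    \E\big(\{\hat\eta_n(X_*)-\eta(X_*)\}^2\big)
    \le C\max\Big\{h^{2\beta},\frac1{nh^d}\Big\}.
    \label{eq:rate}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{proof:main}. It shows that, whenever $h\le R$,
conditions (C-1) and (C-2) alone give
\begin{equation}
    \E\big(\{\hat\eta_n(X_*)-\eta(X_*)\}^2\big)
    \le\frac1{1-\varphi}\Big(K^2h^{2\beta}+\frac{\omega+1}{l\,v_d\,nh^d}\Big)
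    +\Prob(N>\omega,\ \zeta>\varphi N),
    \label{eq:finite}
\end{equation}
where $K$ does not depend on $n$, $h$ or $\varphi$. Balancing the two terms in
\eqref{eq:rate} recovers their Corollary~1.

\begin{coro}
If (C-1)--(C-3) hold with $h=n^{-1/(d+2\beta)}$, the risk is at most
$Cn^{-2\beta/(d+2\beta)}$.
\end{coro}

\section{Application to Local Radial Logistic Regression}
\label{sec:application}

The experiments of \citet{cao2021} use the logistic loss, whereas their theorem
concerns the squared loss. The logistic fit has no closed form, but its in-sample
error is easy to bound once the logits are constrained. Let
$\sigma(t):=1/(1+e^{-t})$ and fix $M>0$. On $\event$, let $\hat g$ minimize
\[
    \sum_{i\in\setI}\big\{\log(1+e^{g(r_i)})-Y_i\,g(r_i)\big\}
    \quad\text{over }g\in\setF\text{ with }\max_{i\in\setI}|g(r_i)|\le M.
\]

\begin{prop}
\label{prop:logistic}
Suppose that (C-1)--(C-3) hold and $\sigma(-M)<\eta(X_*)<\sigma(M)$. Then the
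estimator equal to $\sigma(\hat g(0))$ on $\event$, and to $0$ otherwise, also
obeys \eqref{eq:rate} for some $C>0$.
\end{prop}

The proof is in Appendix~\ref{proof:logistic}. This proposition is not needed for
Theorem~\ref{theo:main}, and we make no claim about the unconstrained logistic
fit.

\section{Conclusion}
\label{sec:conclusion}

We reproved the convergence rate of LRR by bounding the error at the query by the
in-sample error. The proof uses only the symmetry of the sphere, orthogonal
projections and a binomial integral. It carries over to the logistic loss with
bounded logits.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{theo:main}}
\label{proof:main}

Write $\Delta:=\hat\eta_n(X_*)-\eta(X_*)$, and let $\E_r$ denote expectation given
$r_1,\ldots,r_n$. These distances determine $\setI$, $N$, $P$, $\zeta$ and whether
$\event$ occurs. We assume $h\le R$ until the last paragraph.

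\paragraph{Step 1: A polynomial with the correct intercept.}
Let $U$ be uniform on the unit sphere of $\mathbb{R}^d$, and for $r\in[0,R]$ put
\[
    a(r):=\E\,(\eta\mu)(X_*+rU),\qquad b(r):=\E\,\mu(X_*+rU)\ge l .
\]
By polar coordinates, the measures $\Prob(Y_i=1,\,r_i\in\cdot\,)$ and
$\Prob(r_i\in\cdot\,)$ have densities $d\,v_d\,r^{d-1}a(r)$ and
$d\,v_d\,r^{d-1}b(r)$ on $[0,R]$. Hence, given the distances, the labels $Y_i$
with $i\in\setI$ are independent with means $m(r_i)$, where $m:=a/b$.

Average (C-2) over $z=rU$. A monomial of degree $k<\beta$ averages to a multiple
of $r^k$, and to zero if $k$ is odd, because $-U$ has the law of $U$. So there are
$a_0,b_0\in\setF$ with $a-a_0=O(r^\beta)$ and $b-b_0=O(r^\beta)$ on $[0,R]$. In
particular $a_0(0)=\eta(X_*)\mu(X_*)$ and $b_0(0)=\mu(X_*)>0$.

Let $f\in\setF$ be the Taylor polynomial of order $2\omega$ at zero of the even
function $a_0/b_0$. The polynomial $a_0-fb_0$ is then divisible by
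$r^{2\omega+2}$, so it is $O(r^\beta)$ on $[0,R]$. The same is therefore true of
$a-fb=(a-a_0)+(a_0-fb_0)+f\cdot(b_0-b)$. Dividing by $b\ge l$ gives a constant $K$
with
\begin{equation}
    f(0)=\eta(X_*),\qquad |m(r)-f(r)|\le Kr^\beta\quad(0\le r\le R).
    \label{eq:approx}
\end{equation}

\paragraph{Step 2: Reduction to the in-sample error.}
Suppose that $\event$ occurs. Every $g\in\setF$ has $\bs g-g(0)\bs1\in V_0$, and
so
\begin{equation}
    \|\bs g\|^2\ge\|\bs g-P_0\bs g\|^2
    =g(0)^2\|\bs1-P_0\bs1\|^2
    =g(0)^2(N-\zeta)\ge(1-\varphi)N\,g(0)^2 .
    \label{eq:evaluation}
\end{equation}
Apply this to $g=\hat f-f$, for which $g(0)=\Delta$. Least squares gives
$\hat{\bs f}=P\bs y$, and $\bs f=P\bs f$, whence
\begin{equation}
    (1-\varphi)N\Delta^2\le\|P(\bs y-\bs f)\|^2 .
    \label{eq:reduction}
\end{equation}
Given the distances, the coordinates of $\bs y-\bs m$ are independent and
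centered, with variances at most $1/4$. Since $P_{ii}\ge0$ and
$\sum_iP_{ii}=\dim V\le\omega+1$, \eqref{eq:approx} yields
\begin{equation}
    \E_r\|P(\bs y-\bs f)\|^2
    =\|P(\bs m-\bs f)\|^2+\sum_{i\in\setI}P_{ii}\,\E_r\big(\{Y_i-m(r_i)\}^2\big)
    \le NK^2h^{2\beta}+\frac{\omega+1}4 .
    \label{eq:insample}
\end{equation}

\paragraph{Step 3: Averaging over the distances.}
On $\event$ we have $4N\ge N+1$, so \eqref{eq:reduction} and \eqref{eq:insample}
give
\[
    \E_r(\Delta^2)\le\frac1{1-\varphi}\Big(K^2h^{2\beta}+\frac{\omega+1}{N+1}\Big).
\]
Outside $\event$ we have $\Delta^2=\eta(X_*)^2\le1$. Thus the last display also
holds when $N\le\omega$, since its right side is then at least $1$. The only
remaining event, $\{N>\omega,\ \zeta>\varphi N\}$, contributes at most its
probability to $\E(\Delta^2)$. Now $N$ is binomial with $n$ trials and success
probability $p\ge l\,v_dh^d$ by (C-1), so
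\[
    \E\Big(\frac1{N+1}\Big)=\int_0^1\E(t^N)\,\diff t
    =\int_0^1(1-p+pt)^n\,\diff t\le\frac1{(n+1)p}\le\frac1{l\,v_d\,nh^d}.
\]
This proves \eqref{eq:finite}. By (C-3) its last term is $O(1/n)$, and
$1/n\le1/(nh^d)$. Hence \eqref{eq:rate} holds for all $n$ with $h\le R$.

Only finitely many $n$ have $h>R$. Their risks are finite, because
\eqref{eq:evaluation} holds for any $h$ and gives
$(1-\varphi)\hat f(0)^2\le\|P\bs y\|^2/N\le1$ on $\event$. Enlarging $C$ covers
them. \qed

\subsection{Proof of Proposition~\ref{prop:logistic}}
\label{proof:logistic}

The feasible vectors $\bs g$ form a nonempty compact convex subset of $V$, so
$\hat g$ exists. With $f$ from Step~1, the function $\sigma^{-1}\circ f$ is even
and analytic near zero. Let $g\in\setF$ be its Taylor polynomial of order
$2\omega$, and put $s:=\sigma\circ g$. Then $s(0)=\eta(X_*)$, $|g(0)|<M$ and
$s-f=O(r^{2\omega+2})$ near zero. By \eqref{eq:approx}, there are $K'$ and
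$R'\in(0,R]$ such that $|g|\le M$ and $|m-s|\le K'r^\beta$ on $[0,R']$. The risk
is at most $1$, so we may ignore the finitely many $n$ with $h>R'$.

For $h\le R'$ the polynomial $g$ is feasible, and first-order optimality gives
$\langle\sigma(\hat{\bs g})-\bs y,\hat{\bs g}-\bs g\rangle\le0$, with $\sigma$
applied to each coordinate. As $\sigma'\ge\kappa:=\sigma'(M)$ on $[-M,M]$ and
$\hat{\bs g}-\bs g\in V$,
\[
    \kappa\|\hat{\bs g}-\bs g\|^2
    \le\langle\sigma(\hat{\bs g})-\bs s,\hat{\bs g}-\bs g\rangle
    \le\langle\bs y-\bs s,\hat{\bs g}-\bs g\rangle
    \le\|P(\bs y-\bs s)\|\,\|\hat{\bs g}-\bs g\|.
\]
Applying \eqref{eq:evaluation} to $\hat g-g$ and using that $\sigma$ is
$1$-Lipschitz, we obtain on $\event$
\[
    \kappa^2(1-\varphi)N\{\sigma(\hat g(0))-\eta(X_*)\}^2\le\|P(\bs y-\bs s)\|^2 .
\]
This takes the place of \eqref{eq:reduction}. The bound \eqref{eq:insample} did
not use $f\in\setF$, so it holds with $(s,K')$ in place of $(f,K)$. Step~3 now
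applies with $\kappa^2(1-\varphi)\in(0,1)$ in place of $1-\varphi$. \qed

\end{document}
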